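\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ob}{\overline{\Omega}}

\title{Critical habitat size and exact controllability to coexistence for diffusive Lotka--Volterra competition under constrained boundary controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-species competition-diffusion Lotka--Volterra system in a smooth bounded domain of any dimension, with arbitrary positive diffusion and growth rates. Both densities are controlled on the whole boundary, and states and controls must stay between zero and the carrying capacity.

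Under strong competition, we prove that an initial state can be steered exactly, in finite time, to the unstable coexistence equilibrium if and only if it can be steered asymptotically to each of the two single-species equilibria. We also characterize the coefficients for which barrier solutions prevent the eradication of a species in large habitats; under strong competition the criterion is the sign of the speed of the bistable front. For these coefficients, the dilations of a star-shaped habitat have a finite critical size. This proves a conjecture of Affili and Zuazua. We decide controllability at the critical size itself, and we compute the asymptotics of this size as the competition coefficient of the invader tends to infinity.
\end{abstract}

\section{Problem formulation}

Two populations compete in a reserve. A manager can fix their densities along the border but cannot act inside. Which equilibria can be enforced, and how does the answer depend on the size of the reserve? Affili and Zuazua \cite{AZ} studied this problem on an interval, for species with equal diffusion and growth rates. They left open the existence of a critical length and the controllability to the coexistence state. We settle both questions, in any dimension and for arbitrary rates.

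A \emph{habitat} is a bounded connected open set $\Omega\subset\R^n$, $n\ge1$, with smooth boundary. We write $\lambda_1=\lambda_1(\Omega)$ for its first Dirichlet eigenvalue and $\varphi>0$ for the eigenfunction with $\int_\Omega\varphi^2=1$. Given $a,b,d,r>0$, we consider
\begin{equation}\label{sys}
\begin{cases}
\partial_t y_1-\Delta y_1=y_1(1-y_1-ay_2) & \text{in }\Omega\times\R^+,\\
\partial_t y_2-d\Delta y_2=ry_2(1-by_1-y_2) & \text{in }\Omega\times\R^+,\\
y=u \ \text{ on }\partial\Omega\times\R^+, \qquad y(\cdot,0)=y^0,
\end{cases}
\end{equation}
and we put $\rho=r/d$ and $Q=[0,1]^2$. Initial data and controls always satisfy
\[
y^0\in L^\infty(\Omega;Q),\qquad u\in L^\infty(\partial\Omega\times\R^+;Q).
\]
There is then a unique bounded solution (in the sense of transposition), and it takes values in $Q$. The setting of \cite{AZ} is
\begin{equation}\label{AZsetting}
\Omega=(0,L),\qquad d=r=1,\qquad b>\max\{a,1\}.
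\end{equation}

A datum is \emph{steered asymptotically} to a state $e$ by a control if $\|y(t)-e\|_{L^\infty(\Omega)}\to0$ as $t\to\infty$. It is \emph{steered exactly} if $y(T)=e$ for some finite $T$. The system is \emph{asymptotically} (or \emph{exactly}) \emph{controllable} to $e$ if every datum can be so steered. Our targets are $(0,1)$, $(1,0)$ and, under \emph{strong competition} $a,b>1$, the saddle point
\[
w^*=(w_1^*,w_2^*)=\Big(\frac{a-1}{ab-1},\frac{b-1}{ab-1}\Big).
\]
Following \cite{AZ}, a \emph{barrier} in $\Omega$ is a classical solution of
\begin{equation}\label{barrier}
\begin{cases}
-\Delta\phi=\phi(1-\phi-a\psi),\quad -\Delta\psi=\rho\psi(1-b\phi-\psi) &\text{in }\Omega,\\
0<\phi<1,\quad 0<\psi<1 &\text{in }\Omega,\\
(\phi,\psi)=(0,1) &\text{on }\partial\Omega.
\end{cases}
\end{equation}

For $a,b>1$, the equations in \eqref{sys} have on the real line a travelling front $y(x+ct)$, unique up to translation, with
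\begin{equation}\label{front}
y(-\infty)=(0,1),\qquad y(+\infty)=(1,0),\qquad y_1'>0>y_2',
\end{equation}
and the speed $c$ is unique \cite{Gardner,Kanon95}. Thus $c>0$ means that the first species advances. If $d=r$, then $c$ has the sign of $b-a$ \cite[Theorem 1.1]{GuoLin}. We say that the first species \emph{invades} if
\[
a<1,\qquad\text{or}\qquad a=1<b,\qquad\text{or}\qquad a,b>1\text{ and }c>0 .
\]
This always holds under \eqref{AZsetting}.

\begin{remark}[Exchange of the species]\label{rem:swap}
Swap $y_1$ and $y_2$, and use the variables $\sqrt\rho\,x$ and $rt$. This gives \eqref{sys} with coefficients $(b,a,1/d,1/r)$, and reverses the sign of $c$. Each statement about the target $(0,1)$ therefore has a counterpart for $(1,0)$.
\end{remark}

\section{Main results}

\subsection{Asymptotic controllability and the critical size}

We call $\Omega$ \emph{star-shaped} if $0\in\Omega$ and $L\Omega\subset\Omega$ for $0<L<1$. The interval $(0,L)$ is a translate of $L\Omega$ with $\Omega=(-\frac12,\frac12)$.

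\begin{theorem}\label{thm:size}
Let $a,b,d,r>0$.
\begin{enumerate}
\item System \eqref{sys} is asymptotically controllable to $(0,1)$ if and only if $\Omega$ has no barrier. In that case the constant control $(0,1)$ steers all data to $(0,1)$, uniformly with respect to the datum.
\item If the first species does not invade, no habitat has a barrier.
\item If it invades, there is $R>0$ such that every habitat containing a ball of radius $R$ has a barrier. If moreover $\Omega$ is star-shaped, there is $L^*\in(0,\infty)$ such that $L\Omega$ has no barrier for $L<L^*$ and has one for $L>L^*$.
\end{enumerate}
\end{theorem}

At the critical size both outcomes occur, and an explicit inequality separates them.

\begin{theorem}\label{thm:crit}
Assume that the first species invades and that $\Omega$ is star-shaped.
\begin{enumerate}
\item If
\begin{equation}\label{lin}
a<1\qquad\text{and}\qquad \rho(ab-1)\le 1-a,
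\end{equation}
then $L^*=\sqrt{\lambda_1/(1-a)}$ and $L^*\Omega$ has no barrier. In fact, under \eqref{lin} an arbitrary habitat has a barrier if and only if its first eigenvalue is less than $1-a$.
\item If \eqref{lin} fails, then $L^*\Omega$ has a barrier. If in addition $a<1$, then $L^*<\sqrt{\lambda_1/(1-a)}$.
\end{enumerate}
In both cases $L^*>\sqrt{\lambda_1}$.
\end{theorem}

The next result describes the regime of large $b$.

\begin{theorem}\label{thm:b}
Fix $a,d,r>0$.
\begin{enumerate}
\item A habitat $\Omega$ has a barrier for all large $b$ if $\lambda_1(\Omega)<1$, and for no $b$ if $\lambda_1(\Omega)\ge1$.
\item Let $\Omega$ be star-shaped and put $K=\int_\Omega\varphi\,\int_\Omega\varphi^3$. Then, as $b\to\infty$,
\[
L^*=\sqrt{\lambda_1}\,\Big(1+(1+o(1))\sqrt{\frac{aK}{\rho b}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For intervals $K=32/(3\pi^2)$, so the critical length satisfies $L^*-\pi\sim\sqrt{32a/(3\rho b)}$. Since the existence of a barrier is monotone in $b$, the threshold $b^*$ of \cite[Theorem 3]{AZ} satisfies
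\[
b^*\sim\frac{32\,a}{3(L-\pi)^2}\qquad\text{as }L\downarrow\pi .
\]
The first statement of Theorem \ref{thm:b} gives the characterization of general domains that is raised as a difficulty in \cite{AZ}.
\end{remark}

\subsection{Exact controllability to the coexistence state}

\begin{theorem}\label{thm:coex}
Let $a,b>1$ and $d,r>0$, and let $\Omega$ be any habitat. For a datum $y^0$, the following are equivalent:
\begin{itemize}
\item[(i)] $y^0$ can be steered exactly to $w^*$;
\item[(ii)] $y^0$ can be steered asymptotically to $w^*$;
\item[(iii)] the constant controls $(0,1)$ and $(1,0)$ steer $y^0$ asymptotically to $(0,1)$ and to $(1,0)$, respectively.
\end{itemize}
If $c\ge0$, the condition on $(1,0)$ holds for every datum, and \eqref{sys} is exactly controllable to $w^*$ if and only if $\Omega$ has no barrier. In that case one time $T$ works for all data.
\end{theorem}

\begin{remark}
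The case $c\le0$ follows from Remark \ref{rem:swap}. If $c=0$, the system is exactly controllable to $w^*$ in every habitat. If $c\ge0$, the state $(0,1)$ can be steered exactly to $w^*$ in every habitat, even one with a barrier. This was observed numerically in \cite{AZ}.
\end{remark}

On an interval with equal rates, these theorems give the following.

\begin{corollary}\label{cor}
Under \eqref{AZsetting} there is $L^*\in(\pi,\infty)$ with the following properties.
\begin{enumerate}
\item If $a(b+1)\le2$, then $L^*=\pi/\sqrt{1-a}$, and the system is asymptotically controllable to $(0,1)$ if and only if $L\le L^*$.
\item If $a(b+1)>2$, it is asymptotically controllable to $(0,1)$ if and only if $L<L^*$.
\item If $a>1$, it is exactly controllable to $w^*$ if and only if $L<L^*$.
\end{enumerate}
If instead $a=b\ge1$ and $d=r=1$, then for every $L$ the system is asymptotically controllable to $(0,1)$ and to $(1,0)$. For $a=b>1$ it is also exactly controllable to $w^*$.
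\end{corollary}

This proves Conjecture 1 of \cite{AZ} and decides the case $L=L^*$, which the conjecture leaves aside. It also replaces the condition $L\le\pi$ in \cite[Theorem 1]{AZ} by the optimal one.

\section{State of the art}

The closest work is \cite{AZ}. Under \eqref{AZsetting}, it establishes asymptotic controllability to $(1,0)$ for all $L$ and to $(0,1)$ for $L\le\pi$. It shows that barriers obstruct both $(0,1)$ and $w^*$, that their existence is monotone in $a$, $b$ and $L$, and that they appear for large $b$ or small $a$ when $L>\pi$. The first statement of Theorem \ref{thm:size} is essentially contained there in dimension one. No positive result for $w^*$ is proved in \cite{AZ}.

Sonego and Zuazua \cite{SZ} treat weak competition. There the coexistence state is stable, and it is reached by following the Neumann flow. They construct barriers when $\lambda_1<1-a$ (in our notation), and Theorem \ref{thm:crit} shows that their condition is sharp in that regime. Barreira, Sonego and Zuazua \cite{BSZ} remove barriers by adding an interior control.

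For scalar bistable equations, the unstable constant was reached under constraints by Pouchol, Tr\'elat and Zuazua \cite{PTZ} in dimension one, and by Ruiz-Balet and Zuazua \cite{RZ} in higher dimensions. They use the staircase method along a path of steady states \cite{CT,PZ}; see \cite{LM} for linear systems. We follow this strategy, and we borrow from \cite{RZ} the idea of restricting to $\Omega$ steady states defined on a larger set. Their paths come from a phase plane and an energy. As noted in \cite{AZ}, neither tool is available for \eqref{sys}.

We use instead the global bifurcation theorem of Rabinowitz \cite{Rab}, with his method of preserving nodal properties along a branch. It produces a connected family of periodic steady states, and connectedness is enough for the staircase. Stationary waves of the competition system and their bifurcations have been studied by Kan-on \cite{Kanon96,Kanon15}. We prove directly the property that we need.

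The proof of Theorem \ref{thm:size} adapts the perturbation of fronts of Fife and McLeod \cite{FM} and the sliding method \cite{BN}. For $d=1$, condition \eqref{lin} coincides with the sufficient condition of Lewis, Li and Weinberger \cite{LLW} for linear determinacy of the spreading speed. For $d\ne r$, the sign of $c$ is analysed in the recent preprint of Ma, Xiao and Zhou \cite{MXZ}, which our proofs do not use.

\section{Proofs}

\subsection{Preliminaries}

\noindent\textbf{Cooperative form.}
Inequalities between vectors are componentwise, $\ll$ means strict inequality in both components, and $|\cdot|$ is the maximum norm on $\R^2$. Put $v=(y_1,1-y_2)$ and $D=\operatorname{diag}(1,d)$. The system becomes
\begin{equation}\label{coop}
D^{-1}\partial_tv-\Delta v=F(v),\qquad
F(v)=\begin{pmatrix}v_1(1-a-v_1+av_2)\\ \rho(1-v_2)(bv_1-v_2)\end{pmatrix},
\end{equation}
where $F$ is defined on all of $\R^2$, and the constraint set is still $Q$. The states $(0,1)$, $(1,0)$ and $w^*$ become $\zero=(0,0)$, $\one=(1,1)$ and $w=(w_1^*,1-w_2^*)$. The empty state $y=(0,0)$ becomes a point that we call $e_\emptyset$. A \emph{steady state} is a solution $S\in C^2(\Ob;Q)$ of $-\Delta S=F(S)$, with any boundary values. We identify a barrier with the steady state $(\phi,1-\psi)$.

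Let $\underline v$ and $\overline v$ be a bounded subsolution and supersolution of \eqref{coop}, and suppose that one of them, call it $v$, takes values in $Q$. Then $F(\overline v)-F(\underline v)=M(\overline v-\underline v)$ for a bounded matrix $M$ with off-diagonal entries $av_1\ge0$ and $\rho b(1-v_2)\ge0$. Hence an ordering $\underline v\le\overline v$ on the parabolic boundary propagates inside, and the scalar strong maximum principle then applies to each component of $\overline v-\underline v$ \cite{PW}. We refer to this as \emph{comparison}.

\medskip
\noindent\textbf{The equilibria for $a,b>1$.}
The zeros of $F$ in $Q$ are $\zero$, $\one$, $e_\emptyset$ and $w$. The Jacobian matrices at $\zero$, $\one$ and $w$ are
\[
F'(\zero)=\begin{pmatrix}1-a&0\\ \rho b&-\rho\end{pmatrix},\quad
F'(\one)=\begin{pmatrix}-1&a\\0&\rho(1-b)\end{pmatrix},\quad
A:=F'(w)=\begin{pmatrix}-w_1^*&aw_1^*\\ \rho bw_2^*&-\rho w_2^*\end{pmatrix}.
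\]
The vectors $p^{\zero}=(1,2b)$ and $p^{\one}=(2a,1)$ satisfy
\begin{equation}\label{stable}
p^E\ge\one,\qquad F'(E)p^E\ll\zero\qquad\text{for }E\in\{\zero,\one\}.
\end{equation}
Since $\det A<0$, the eigenvalues of $A$ are $\alpha>0>\beta$. Since its off-diagonal entries are positive, $\alpha$ has right and left eigenvectors $q,q^*\gg\zero$. In the variables $v$, the front \eqref{front} is a profile $Y$ with
\begin{equation}\label{Y}
Y''+F(Y)=cD^{-1}Y',\qquad Y'\gg\zero,\qquad Y(-\infty)=\zero,\quad Y(+\infty)=\one .
\end{equation}
Its derivatives $Y'$ and $Y''$ tend to zero at $\pm\infty$.

\medskip
\noindent\textbf{Barriers from subsolutions.}
A \emph{seed} in $\Omega$ is a function $V\in C^2(\overline{\Omega'};\R^2)$, defined on a habitat $\Omega'\subset\Omega$, such that
\[
-\Delta V\le F(V)\ \text{ and }\ V\le\one\ \text{ in }\Omega',\qquad V\le\zero\ \text{ on }\partial\Omega',\qquad \max V_1>0 .
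\]

\begin{lemma}\label{lem:seed}
Every nonzero steady state that vanishes on $\partial\Omega$ is a barrier. The habitat $\Omega$ has a barrier if and only if it has a seed. If it has none, the control $\zero$ steers all data asymptotically to $\zero$, uniformly with respect to the datum.
\end{lemma}

\begin{proof}
Let $S\not\equiv\zero$ be a steady state vanishing on $\partial\Omega$. Comparison with $\one$ gives $S\ll\one$. If $S_1\equiv0$, then $S_2$ is subharmonic and hence zero, which is excluded. So $S_1>0$ in $\Omega$. Since $F_2(S_1,0)>0$, we have $S_2\not\equiv0$, and so $S_2>0$. Thus $S$ is a barrier.

Let $v^+$ solve \eqref{coop} with datum $\one$ and control $\zero$. By comparison it is nonincreasing in time, and it lies above every solution with control $\zero$. By parabolic estimates it converges uniformly to a steady state $\Phi$ vanishing on $\partial\Omega$. A seed lies below $v^+(t)$ in $\Omega'$ for all $t$, so its existence forces $\Phi\not\equiv\zero$, and $\Phi$ is then a barrier. Conversely, a barrier is a seed. If there is no barrier, then $\Phi\equiv\zero$, which gives the last claim.
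\end{proof}

A barrier remains a seed when $\Omega$ is enlarged, $a$ is decreased or $b$ is increased. These three operations therefore preserve the existence of a barrier.

\medskip
\noindent\textbf{Principal eigenvalues.}
For $W\in L^\infty(\Omega)$, let $\mu(W)$ be the first Dirichlet eigenvalue of $-\Delta+W$, and let $\varphi_W>0$ be its eigenfunction of unit $L^2$ norm. A barrier satisfies $\mu(\phi+a\psi)=1$. Therefore
\begin{equation}\label{nec}
\Omega\text{ has a barrier}\quad\Longrightarrow\quad\lambda_1(\Omega)<1 .
\end{equation}

\begin{lemma}\label{lem:eig}
Let $W_j$ be bounded in $L^\infty(\Omega)$. Assume either that $W_j\to0$ in $L^1$, or that $W_j\ge0$ and $\mu(W_j)\to\lambda_1$. Then $\mu(W_j)\to\lambda_1$ and $\varphi_{W_j}/\varphi\to1$ uniformly in $\Omega$. If $W_j\ge0$, then
\[
\mu(W_j)-\lambda_1=(1+o(1))\int_\Omega W_j\varphi^2 .
\]
\end{lemma}

\begin{proof}
Write $\varphi_j=\varphi_{W_j}$. The eigenvalues are bounded, so elliptic estimates make $(\varphi_j)$ relatively compact in $C^1(\Ob)$. Under either assumption, the Rayleigh quotient gives $\mu(W_j)\to\lambda_1$ and $\int|\nabla\varphi_j|^2\to\lambda_1$. Hence $\varphi_j\to\varphi$ in $C^1(\Ob)$, and Hopf's lemma gives the convergence of the ratio. The last formula follows from $(\mu(W_j)-\lambda_1)\int\varphi_j\varphi=\int W_j\varphi_j\varphi$.
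\end{proof}

\noindent\textbf{An identity.}
For a barrier, put $Z=\phi-a(1-\psi)$, which vanishes on $\partial\Omega$. The equations \eqref{barrier} read
\[
-\Delta\phi+Z\phi=(1-a)\phi,\qquad -a\Delta(1-\psi)=\rho\psi\big((ab-1)\phi+Z\big).
\]
Subtracting, we obtain
\begin{equation}\label{Z}
\mu(Z)=1-a,\qquad -\Delta Z+(\phi+\rho\psi)Z=\phi\,\big[1-a-\rho(ab-1)\psi\big].
\end{equation}

\subsection{Proof of Theorem \ref{thm:size}}

1. A solution that starts from a barrier stays above it, whatever the control. So it cannot tend to $\zero$. The converse is in Lemma \ref{lem:seed}.

\medskip
2. Here either $a\ge1\ge b$, or $a,b>1$ and $c\le0$.

In the first case, monotonicity reduces the claim to $a=b=1$. For a barrier, \eqref{Z} then gives $Z\equiv0$. Hence $\Delta\phi=0$ and $\phi\equiv0$, a contradiction.

In the second case, \eqref{Y} shows that $Y^\tau(x)=Y(x_1+\tau)$ is a stationary supersolution for each $\tau$. Suppose that $S$ is a barrier. Then $Y^\tau\ge S$ on $\Ob$ for large $\tau$, and this fails for very negative $\tau$. At the least $\tau$ for which it holds, some component of $Y^\tau-S$ vanishes at a point of $\Ob$. That component is nonnegative in $\Omega$ and positive on $\partial\Omega$. This contradicts the strong maximum principle.

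\medskip
3. We construct a seed in a large ball.

\emph{The case $a<1$.} As in \cite{SZ,AZ}, $(\varepsilon\varphi,0)$ is a seed for small $\varepsilon>0$ in any habitat with $\lambda_1<1-a$.

\emph{The case $a=1<b$.} The function $\chi(x)=(1-\sum_i x_i^2)^2$ is subharmonic near the unit sphere. Hence $-\Delta\chi\le C\chi^2\le C\chi$ in the unit ball. Fix $\kappa\in(1,b)$ and $\varepsilon=1/(2\kappa)$. On the ball of radius $R$, put $\chi_R=\chi(\cdot/R)$ and $V=\varepsilon\chi_R\,(1,\kappa)$. Then
\[
F_1(V)=(\kappa-1)\varepsilon^2\chi_R^2,\qquad F_2(V)\ge\tfrac12\rho(b-\kappa)\varepsilon\chi_R,\qquad -\Delta\chi_R\le CR^{-2}\chi_R^2 .
\]
So $V$ is a seed when $R$ is large.

\emph{The case $a,b>1$ and $c>0$.} Take a smooth $p:\R\to(0,\infty)^2$ equal to $p^{\zero}$ on $(-\infty,-1]$ and to $p^{\one}$ on $[1,\infty)$. For $\delta>0$, put $\tilde Y=Y-\delta p$. By \eqref{Y}, uniformly on $\R$,
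\[
\tilde Y''+F(\tilde Y)=cD^{-1}Y'-\delta\big(p''+F'(Y)p\big)+O(\delta^2).
\]
By \eqref{stable}, there are $\gamma>0$ and $\xi_0>1$ such that $p''+F'(Y)p\le-2\gamma\one$ outside $[-\xi_0,\xi_0]$. On this interval both components of $cD^{-1}Y'$ have a positive lower bound. We can therefore fix $\delta$ so small that
\begin{equation}\label{margin}
\tilde Y''+F(\tilde Y)\ge\gamma\delta\one\ \text{ on }\R,\qquad \tilde Y(-\infty)\ll\zero\ll\tilde Y(+\infty).
\end{equation}

Let $\langle x\rangle=(1+\sum_i x_i^2)^{1/2}$ and $V(x)=\tilde Y(\ell-\langle x\rangle)$, with $\ell$ large. The squared Euclidean norm of $\nabla\langle x\rangle$ is $1-\langle x\rangle^{-2}$, and $0\le\Delta\langle x\rangle\le n/\langle x\rangle$. Hence
\[
\big|\Delta V(x)-\tilde Y''(\ell-\langle x\rangle)\big|\le\frac{n}{\langle x\rangle}\big(|\tilde Y'|+|\tilde Y''|\big)(\ell-\langle x\rangle).
\]
The right-hand side tends to zero uniformly in $x$ as $\ell\to\infty$. Indeed, the first factor is small where $\langle x\rangle\ge\ell/2$, and the second is small elsewhere. By \eqref{margin}, for large $\ell$ we have $-\Delta V\le F(V)$ in $\R^n$ and $V(0)\gg\zero$. Also $V\le\one$, and $V\ll\zero$ outside a ball. So $V$ is a seed in a large ball.

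Finally, let $\Omega$ be star-shaped. The sets $L\Omega$ increase with $L$ and eventually contain any given ball. The claim holds with $L^*=\inf\{L:\ L\Omega\text{ has a barrier}\}$, and $L^*\ge\sqrt{\lambda_1}$ by \eqref{nec}. \qed

\subsection{Proof of Theorem \ref{thm:crit}}

1. Assume \eqref{lin}, and let a habitat have a barrier. Since $0<\psi<1$, the right-hand side of the equation for $Z$ in \eqref{Z} is positive. Hence $Z>0$, and $\lambda_1<\mu(Z)=1-a$. Conversely, if $\lambda_1<1-a$, then $(\varepsilon\varphi,0)$ is a seed. It remains to recall that $\lambda_1(L\Omega)=\lambda_1(\Omega)/L^2$.

\medskip
2. \emph{Step 1: the strict inequality.} Let $a<1$ and $\rho(ab-1)>1-a$. After a dilation we may assume that $\lambda_1(\Omega)=1-a$, and we must show that $L^*<1$. The hypothesis allows us to choose $\kappa$ with
\[
\frac1a<\kappa<\frac{\rho b}{\rho+1-a}.
\]
Put $\sigma=(a\kappa-1)/2>0$, $W=-\varepsilon\sigma\varphi$ and $V=\varepsilon\varphi_W\,(1,\kappa)$. Then $\mu(W)<1-a$, and in $\Omega$
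\[
\frac{-\Delta V_i}{V_i}=\mu(W)+\varepsilon\sigma\varphi,\qquad
\frac{F_1(V)}{V_1}=1-a+2\varepsilon\sigma\varphi_W,\qquad
\frac{F_2(V)}{V_2}=\rho(1-V_2)\Big(\frac b\kappa-1\Big).
\]
By Lemma \ref{lem:eig}, $2\varphi_W\ge\varphi$ for small $\varepsilon$. So the second quotient exceeds the first by at least $1-a-\mu(W)>0$. As $\varepsilon\to0$, the first quotient tends uniformly to $1-a$, and the third to $\rho(b/\kappa-1)>1-a$.

Fix a small $\varepsilon$. The quotients are bounded and both gaps have a positive lower bound. Hence $-\Delta V\le L^2F(V)$ for some $L<1$. Then $V(\cdot/L)$ is a seed in $L\Omega$, and $L^*<1$.

\emph{Step 2: a barrier at $L^*$.} Assume that \eqref{lin} fails. Take $L_j\downarrow L^*$ and barriers in $L_j\Omega$. Rescaled to $\Omega$, they solve $-\Delta v^j=L_j^2F(v^j)$. By elliptic estimates, a subsequence converges in $C^2(\Ob)$ to some $v$. The first equation gives
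\[
\mu\big(L_j^2(v^j_1-av^j_2)\big)=L_j^2(1-a).
\]
If $v\equiv\zero$, it follows that $\lambda_1=(L^*)^2(1-a)$. This is impossible for $a\ge1$, and Step 1 excludes it for $a<1$. So $v\not\equiv\zero$, and $v(\cdot/L^*)$ is a barrier by Lemma \ref{lem:seed}.

The bound $L^*>\sqrt{\lambda_1}$ is explicit in the first case, and follows from \eqref{nec} in the second. \qed

\subsection{Proof of Theorem \ref{thm:b}}

For $s>0$ and a smooth $g\ge0$, consider
\begin{equation}\label{aux}
-\Delta\psi=s\rho\,\psi(1-g-\psi)\ \text{ in }\Omega,\qquad\psi=1\ \text{ on }\partial\Omega,\qquad 0\le\psi\le1 .
\end{equation}
A solution exists, because $0$ is a subsolution and $1$ is a supersolution. Testing the equation for $1-\psi$ against $\varphi$ gives
\begin{equation}\label{test}
s\rho\int_\Omega g\psi\varphi=\int_\Omega(1-\psi)(\lambda_1+s\rho\psi)\varphi .
\end{equation}
Put $I_m=\int_\Omega\varphi^m$. Take $g=k\varphi$, and let $k\to\infty$ and $s\to1$. Then \eqref{test} shows first that $\int\psi\varphi^2\to0$, and then that
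\begin{equation}\label{layer}
\psi\to0\ \text{ in }L^1(\Omega),\qquad \rho k\int_\Omega\psi\varphi^2\to\lambda_1I_1 .
\end{equation}

1. The negative statement is \eqref{nec}. Let $\lambda_1<1$, and take $s=1$ and $g=k\varphi$. By \eqref{layer} and Lemma \ref{lem:eig}, we can fix $k$ with $\mu(a\psi)<1$. Let $\phi$ be a positive multiple of $\varphi_{a\psi}$ with $\phi\le1-\mu(a\psi)$. Then $-\Delta\phi\le\phi(1-\phi-a\psi)$. By Hopf's lemma, $b\phi\ge k\varphi$ for all large $b$. For such $b$, the pair $(\phi,1-\psi)$ is a seed.

\medskip
2. By the first statement and Theorem \ref{thm:size}, the first species invades for large $b$, so $L^*$ is defined. The constant $K=I_1I_3$ is invariant under dilations, so we may assume that $\lambda_1=1$. Put $\omega_b=\sqrt{aK/(\rho b)}$. We must show that $(L^*)^2-1\sim2\omega_b$.

\emph{Upper bound.} Fix $\theta>1$, and put $s=1+2\theta^2\omega_b$ and $\varepsilon=\omega_b/I_3$. Let $\psi$ solve \eqref{aux} with $g=b\varepsilon\varphi$, and note that $b\varepsilon\to\infty$. Define
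\[
W=s(a\psi+\theta^2\varepsilon\varphi),\qquad\phi=\theta\varepsilon\varphi_W .
\]
By \eqref{layer} and Lemma \ref{lem:eig}, for large $b$ we have $\varepsilon\varphi\le\phi\le\theta^2\varepsilon\varphi\le1$ and
\[
\mu(W)-1=(1+o(1))\Big(\frac{aI_1}{\rho b\varepsilon}+\theta^2\varepsilon I_3\Big)=(1+o(1))(1+\theta^2)\,\omega_b\le s-1 .
\]
Therefore
\[
-\Delta\phi=\phi\,(\mu(W)-W)\le s\phi(1-\phi-a\psi),\qquad -\Delta\psi\ge s\rho\psi(1-b\phi-\psi).
\]
After dilation, $(\phi,1-\psi)$ is a seed in $\sqrt s\,\Omega$. Thus $(L^*)^2-1\le2\theta^2\omega_b$ for large $b$.

\emph{Lower bound.} Now put $s=(L^*)^2$, which tends to $1$ by the upper bound. For large $b$, condition \eqref{lin} fails, so $L^*\Omega$ has a barrier. Let $(\phi,\psi)$ be its rescaling to $\Omega$, and put $\varepsilon=\|\phi\|_{L^2}$ and $W=s(\phi+a\psi)$. Then $\mu(W)=s$ and $\phi=\varepsilon\varphi_W$. Lemma \ref{lem:eig} gives $\phi=(1+o(1))\varepsilon\varphi$ uniformly, and
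\[
s-1=(1+o(1))\Big(\varepsilon I_3+a\int_\Omega\psi\varphi^2\Big).
\]
In particular $\psi\to0$ in $L^1$. So \eqref{test} with $g=b\phi$ gives $\rho b\varepsilon\int\psi\varphi^2\to I_1$. By the inequality of arithmetic and geometric means,
\[
s-1=(1+o(1))\Big(\varepsilon I_3+\frac{aI_1}{\rho b\varepsilon}\Big)\ge(2+o(1))\,\omega_b .
\]
Since $\theta>1$ was arbitrary, the proof is complete. \qed

\subsection{A connected family of steady states}

From now on $a,b>1$. The following proposition is the core of Theorem \ref{thm:coex}.

\begin{proposition}\label{prop:family}
For every habitat $\Omega$ there is a connected set $\Gamma\subset C(\Ob;\R^2)$ of steady states, each with values in the interior of $Q$, such that $w\in\Gamma$ and the closure of $\Gamma$ contains $\zero$ or $\one$.
\end{proposition}

We use the theorem of Rabinowitz \cite[Theorem 1.3]{Rab}, which reads as follows. Let $X$ be a real Banach space and $\mathcal T$ a compact linear operator on $X$. Let $H:\R\times X\to X$ be continuous and compact, with $H(s,z)=o(\|z\|)$ as $z\to0$, uniformly for bounded $s$. Let $1/s_0$ be an eigenvalue of $\mathcal T$ of odd algebraic multiplicity. Then the closure of the set of solutions $(s,z)$, $z\ne0$, of $z=s\mathcal Tz+H(s,z)$ contains $(s_0,0)$. The connected component of this point is unbounded or contains a point $(\hat s,0)$ with $\hat s\ne s_0$.

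\begin{proof}[Proof of Proposition \ref{prop:family}]
\emph{Step 1: a branch of Neumann solutions.} Let
\[
X=\{z\in C^2([0,1];\R^2):\ z'(0)=z'(1)=0\}.
\]
Denote by $\bar h$ the mean of $h$ on $[0,1]$, and by $Gh$ the solution of $-z''=h-\bar h$ with Neumann conditions and zero mean. The operator $G$ is compact on $X$. Write $F(w+z)=Az+N(z)$, where $N$ is quadratic, and consider
\begin{equation}\label{fix}
z=sGAz+sGN(z)-A^{-1}\overline{N(z)} .
\end{equation}
Taking means in \eqref{fix} shows that $F(w+z)$ has zero mean. Differentiating twice then shows that $v=w+z$ solves
\begin{equation}\label{neu}
-v''=sF(v)\ \text{ in }(0,1),\qquad v'(0)=v'(1)=0 .
\end{equation}
In an eigenbasis of $A$, the operator $GA$ is $\operatorname{diag}(\alpha G,\beta G)$, and $G$ is symmetric in $L^2$. So the nonzero eigenvalues of $GA$ are $\alpha/(k\pi)^2$ and $\beta/(k\pi)^2$, $k\ge1$, and they are algebraically simple. Put $s_0=\pi^2/\alpha$; the corresponding eigenfunction is $q\cos\pi x$. Let $\mathcal C$ be the component given by the theorem of Rabinowitz.

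\emph{Step 2: the branch consists of monotone solutions inside $Q$.} Let $\mathcal P$ be the set of $(s,z)\in(0,\infty)\times X$ such that $w+z$ takes values in the interior of $Q$ and, for one choice of the sign,
\[
\pm z'\gg\zero\ \text{ in }(0,1),\qquad \pm z''(0)\gg\zero,\qquad\pm z''(1)\ll\zero .
\]
This set is open. We claim that $\mathcal C_0:=\mathcal C\cap(\mathcal P\cup\{(s_0,0)\})$ equals $\mathcal C$. It suffices to show that $\mathcal C_0$ is open and closed in $\mathcal C$.

Openness needs checking only at $(s_0,0)$. A point $(s,0)$ can lie in $\mathcal C$ only if $1/s$ is an eigenvalue of $GA$. So the other points of $\mathcal C$ near $(s_0,0)$ have $z\ne0$. Let such points $(s_j,z_j)$ tend to $(s_0,0)$. By \eqref{fix} and compactness, a subsequence of $z_j/\|z_j\|$ converges in $X$ to a nonzero multiple of $q\cos\pi x$. Along it, $(s_j,z_j)\in\mathcal P$ for large $j$. This proves openness.

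For closedness, let $(s_j,z_j)\in\mathcal C\cap\mathcal P$ converge to $(s,z)$. After passing to a subsequence and reflecting $x\mapsto1-x$ if needed, we may assume that the sign is $+$. Put $v^j=w+z_j$ and $v=w+z$, so that $v$ takes values in $Q$. The functions $P_j=z_j'/\|z_j'\|_\infty$ solve $-P_j''=s_jF'(v^j)P_j$ and vanish at $0$ and $1$. A subsequence converges in $C^2$ to a function $P$ with
\begin{equation}\label{P}
-P''=sF'(v)P,\qquad P(0)=P(1)=\zero,\qquad P\ge\zero,\qquad P\not\equiv\zero .
\end{equation}
In particular $s>0$.

Suppose that $v(x_0)\in\partial Q$ for some $x_0\in[0,1]$. If $v_1(x_0)=1$, then $v_1''(x_0)\le0$, also at an endpoint because of the Neumann condition. By \eqref{neu} this forces $v_2(x_0)=1$. Likewise, $v_2(x_0)=0$ forces $v_1(x_0)=0$. So one of the densities $y_1=v_1$ and $y_2=1-v_2$ vanishes at $x_0$, together with its derivative. It solves a homogeneous linear equation, and hence vanishes identically. The other density $y_i$ then solves a logistic Neumann problem, and integration gives $y_i(1-y_i)\equiv0$. Thus $v$ is one of the constants $\zero$, $\one$, $e_\emptyset$.

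The matrices $F'(\zero)$ and $F'(\one)$ are triangular with negative diagonal. For them \eqref{P} has no solution. The limit $e_\emptyset$ is also impossible: $\int_0^1F_1(v^j)=0$, whereas $F_1>0$ at interior points of $Q$ near $e_\emptyset$.

Hence $v$ takes values in the interior of $Q$, where the off-diagonal entries of $F'$ are positive. By \eqref{P}, neither component of $P$ vanishes identically. The strong maximum principle and Hopf's lemma give $P\gg\zero$ in $(0,1)$ and $P'(0)\gg\zero\gg P'(1)$. If $z'\not\equiv\zero$, then $z'=\|z'\|_\infty P$, and $(s,z)\in\mathcal P$. If $z'\equiv\zero$, then $v$ is an interior zero of $F$, so $v=w$. In that case $h=q^*\cdot P$ is a positive Dirichlet solution of $-h''=s\alpha h$, so $s=s_0$. This proves the claim.

It follows that $\mathcal C$ contains no point $(\hat s,0)$ with $\hat s\ne s_0$, so $\mathcal C$ is unbounded. By \eqref{neu}, $z$ is bounded in $X$ when $s$ is bounded. There are therefore points $(s_j,z_j)\in\mathcal C\cap\mathcal P$ with $s_j\to\infty$.

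\emph{Step 3: steady states in $\Omega$.} For $(s,z)\in\mathcal C$, extend $z$ to an even $2$-periodic function and put $V_{s,z}(\xi)=w+z(\xi/\sqrt s)$. This function solves $-V''=F(V)$ on $\R$, with values in the interior of $Q$. Define
\[
\Gamma=\big\{x\in\Ob\mapsto V_{s,z}(x_1+\tau)\ :\ (s,z)\in\mathcal C,\ \tau\in\R\big\}.
\]
It consists of steady states and contains $w$. It is connected, being a continuous image of $\mathcal C\times\R$.

\emph{Step 4: the closure of $\Gamma$.} The two components of $V^j=V_{s_j,z_j}$ are monotone, in the same direction, on $[0,\sqrt{s_j}]$. Cut this interval into $k_j=\lfloor s_j^{1/4}\rfloor$ equal pieces. On one piece $J_j$, the sum $V^j_1+V^j_2$ varies by at most $2/k_j$, and so does each component. The length of $J_j$ tends to infinity. Along a subsequence, $\sup_{J_j}|V^j-E|\to0$ for some $E\in Q$. Testing the equation against a fixed bump function translated into $J_j$ gives $F(E)=\zero$.

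By Sturm comparison, a positive function $h$ cannot satisfy $-h''\ge\gamma h$, with $\gamma>0$, on an interval longer than $\pi/\sqrt\gamma$. If $E=e_\emptyset$, then $h=V^j_1$ satisfies this inequality on $J_j$ with $\gamma=1/2$, for large $j$. If $E=w$, the row vector $q^*F'(V^j)$ tends to $\alpha q^*\gg\zero$ uniformly on $J_j$. Then $h=\pm q^*\cdot(V^j)'$ is positive in the interior of $J_j$ and satisfies the inequality with $\gamma=\alpha/2$, for large $j$. Both cases are impossible, so $E\in\{\zero,\one\}$.

For large $j$, choose $\tau_j$ such that $x_1+\tau_j\in J_j$ for all $x\in\Ob$. The corresponding elements of $\Gamma$ converge uniformly to $E$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coex}}

For a steady state $S$, put $m(S)=\min_{x\in\Ob}\operatorname{dist}(S(x),\partial Q)$. We need two local statements. The first is the analogue for systems of \cite[Lemma 2.1]{PZ}; we include the argument because the constant must not depend on $S$.

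\begin{lemma}\label{lem:local}
There is $\delta_0\in(0,1)$, depending only on $\Omega$ and the coefficients, with the following property. If $S$ is a steady state with $m(S)>0$ and $\|v^0-S\|_\infty\le\delta_0m(S)$, then $v^0$ can be steered exactly to $S$ in time $1$.
\end{lemma}

\begin{proof}
Take balls $B\supset\Ob$ and $\omega$ with $\overline\omega\subset B\setminus\Ob$. For a matrix field $M$ with $\|M\|_\infty\le M_0$, consider
\begin{equation}\label{linear}
\partial_tz-D\Delta z=Mz+h1_\omega\ \text{ in }B\times(0,1),\qquad z=0\ \text{ on }\partial B,\qquad z(0)=z^0 .
\end{equation}
Here each equation has its own control. It is classical that for each $z^0\in L^2(B;\R^2)$ there is $h$ with
\begin{equation}\label{null}
z(1)=0,\qquad\|h\|_{L^2}\le C_0\|z^0\|_{L^2},
\end{equation}
where $C_0$ depends only on $B$, $\omega$, $d$ and $M_0$. One applies the Carleman inequality of Fursikov and Imanuvilov \cite{FI} to each component of the adjoint system, adds the two inequalities and absorbs the zero-order coupling; see \cite{ABGT}.

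Let $f\in C_c^1(\R^2;\R^2)$ agree on $Q$ with $(F_1,dF_2)$. Let $z^0$ be $v^0-S$, extended by zero. For $\zeta\in L^2(B\times(0,1);\R^2)$, put
\[
M_\zeta=\int_0^1f'(S+\theta\zeta)\,d\theta\ \text{ in }\Omega,\qquad M_\zeta=0\ \text{ outside }\Omega .
\]
These matrices are bounded by $M_0=\|f'\|_\infty$. Let $\Lambda(\zeta)$ be the set of solutions $z$ of \eqref{linear} with $M=M_\zeta$, as $h$ ranges over the controls satisfying \eqref{null}. This set is nonempty and convex. By energy estimates and the Aubin--Lions lemma, all these sets lie in one compact convex subset of $L^2$. The graph of $\Lambda$ is closed, because $\zeta_j\to\zeta$ in $L^2$ implies $M_{\zeta_j}\to M_\zeta$ boundedly and in measure. Kakutani's theorem gives a fixed point $z\in\Lambda(z)$, with some control $h$.

Let $z^h$ solve \eqref{linear} with this $h$, but with $M=0$ and zero datum. Since $\omega$ is at positive distance from $\Omega$, the Gaussian bound on the heat kernel gives $|z^h|\le C\|h\|_{L^2}$ on $\Ob\times[0,1]$. The difference $\tilde z=z-z^h$ solves
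\[
\partial_t\tilde z-D\Delta\tilde z=M_z\tilde z+M_zz^h,\qquad\tilde z(0)=z^0 .
\]
Its source $M_zz^h$ is bounded by $C\|h\|_{L^2}$, because $M_z$ vanishes outside $\Omega$. Duhamel's formula and Gronwall's lemma now give $|z|\le C_1\|z^0\|_\infty$ on $\Ob\times(0,1]$, where $z$ is continuous. The constant $C_1$ does not depend on $S$.

Choose $\delta_0$ with $C_1\delta_0\le1$. Then $v=S+z$ takes values in $Q$. It solves \eqref{coop} in $\Omega$, with $v(0)=v^0$ and $v(1)=S$. Its trace on $\partial\Omega$ is the required control.
\end{proof}

Lemma \ref{lem:local} degenerates near $\zero$ and $\one$, which lie on $\partial Q$. There we use stability instead.

\begin{lemma}\label{lem:entry}
Let $E\in\{\zero,\one\}$. There are $\eta,\gamma,C>0$ with the following property. If a steady state $S$ and a datum $v^0$ are both within $\eta$ of $E$ in $L^\infty$, then the solution with control $S|_{\partial\Omega}$ satisfies $\|v(t)-S\|_\infty\le Ce^{-\gamma t}$.
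\end{lemma}

\begin{proof}
Let $p=p^E$. By \eqref{stable}, there are $\gamma,\delta>0$ such that $F'(v)p\le-\gamma D^{-1}p$ whenever $|v-E|\le\delta$. Take $\eta=\delta/(1+2|p|)$. By the mean value theorem, $S+2\eta e^{-\gamma t}p$ is a supersolution of \eqref{coop} and $S-2\eta e^{-\gamma t}p$ is a subsolution. They enclose $v$ on the parabolic boundary, and comparison concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coex}]
(iii)$\Rightarrow$(i). Let $\Gamma$ be given by Proposition \ref{prop:family}, and let $E\in\{\zero,\one\}$ lie in its closure. Call two elements of $\Gamma$ equivalent if each can be steered exactly to the other. If $S,S'\in\Gamma$ and $\|S-S'\|_\infty\le\delta_0m(S)/2$, then $m(S')\ge m(S)/2$. So $S$ and $S'$ are equivalent, by Lemma \ref{lem:local}. The equivalence classes are thus open in $\Gamma$. Since $\Gamma$ is connected, there is only one class.

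Fix $S\in\Gamma$ within $\eta$ of $E$. We steer the datum in four stages.
\begin{enumerate}
\item Apply the constant control $E$ until the state is within $\eta$ of $E$. This is possible by (iii).
\item Apply the control $S|_{\partial\Omega}$ until the state is within $\delta_0m(S)$ of $S$. This is possible by Lemma \ref{lem:entry}.
\item Reach $S$ exactly, by Lemma \ref{lem:local}.
\item Steer $S$ exactly to $w$, which lies in the same class.
\end{enumerate}
Only the duration of the first stage depends on the datum.

(i)$\Rightarrow$(ii). Once $w$ is reached, keep the control equal to $w$.

(ii)$\Rightarrow$(iii). By Lemma \ref{lem:local} with $S=w$, the datum can be steered exactly to $w$ at some time $T$. From then on apply the control $\zero$. Comparison gives $v\le w$. The strong maximum principle gives $v(T+1)\le w-\varepsilon q$ on $\Ob$ for small $\varepsilon>0$. We may also assume that $w-\varepsilon q\in Q$ and
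\[
F(w-\varepsilon q)=-\varepsilon\alpha q+O(\varepsilon^2)\ll\zero .
\]
The solution of the cooperative ordinary differential system $D^{-1}\dot\zeta=F(\zeta)$ starting from $w-\varepsilon q$ is then nonincreasing, and it stays in $Q$. It converges to a zero of $F$ below $w-\varepsilon q$, which can only be $\zero$. By comparison, $v(t)\to\zero$ uniformly. The solution that uses the control $\zero$ from time $0$ lies between $\zero$ and $v$, so it also tends to $\zero$. The argument for $\one$ is the same, with $w+\varepsilon q$.

Finally, let $c\ge0$. By Remark \ref{rem:swap} and the first two statements of Theorem \ref{thm:size}, the control $\one$ steers all data to $\one$, uniformly with respect to the datum. If $\Omega$ has no barrier, the same holds for $\zero$. Then (iii) holds for all data, and the duration of the first stage can be chosen independently of the datum. If $\Omega$ has a barrier, that barrier is a datum for which (iii) fails.
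\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\Omega=(-\frac12,\frac12)$, so that $\lambda_1=\pi^2$. For $\rho=1$ and $b>1$, condition \eqref{lin} is equivalent to $a(b+1)\le2$. The three statements follow from Theorems \ref{thm:size}, \ref{thm:crit} and \ref{thm:coex}. If $a=b\ge1$, neither species invades, since $c=0$ for $a=b>1$. Theorems \ref{thm:size} and \ref{thm:coex} then give the last claim.
\end{proof}

\section{Conclusions and perspectives}

\noindent\textbf{Discussion of the results.}
With both species controlled on the whole boundary, the picture is as follows.
\begin{itemize}
\item A species that does not invade can be eradicated, in favour of its competitor, in every habitat.
\item For an invading species in a star-shaped habitat, this can be done from every initial state below a finite critical size, but not above it. At the critical size it can be done precisely when \eqref{lin} holds.
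\item Under strong competition, the instability of the coexistence state creates no further obstruction. A manager who can bring about either single-species outcome can also reach coexistence exactly, in finite time.
\end{itemize}

\noindent\textbf{Perspectives.}
Star-shapedness is used only to make the existence of a barrier monotone under dilations. We do not know whether a single threshold exists without it.

The proof of Theorem \ref{thm:coex} gives no estimate of the control time, because the bifurcation argument does not quantify the family $\Gamma$. The behaviour of this time in large habitats, and that of $L^*$ as $c\downarrow0$, remain to be determined.

Finally, our construction prescribes both densities on all of $\partial\Omega$. Controls acting on one species only, or on part of the boundary, would require other families of steady states.

\end{document}
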